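# Terminal Zeroing Neural Networks Under Bound Constraints: Sharp Limits on Global Convergence by Element-Wise Rectifying Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal zeroing neural networks impose one scalar attracting law on every component of the computing error. For equality-constrained time-variant quadratic programming, this gives global finite- or fixed-time convergence. We determine how far the guarantee extends when the $n$ variables are confined to a box by a barrier. The solution stays unique and the Jacobian invertible, yet the network can blow up in finite time from an open set of initial states. For $m$ time-invariant Gaussian constraints $Ax=0$ and $n\to\infty$, three limits are obtained. Under the power law with exponent $0\le\gamma<1$, global convergence has a sharp threshold at $m\sim C_\gamma n^{(1+\gamma)/2}$, with $C_\gamma$ explicit. For $m=\lceil nf(n)\rceil$, with normalized constraints and two monotonicity conditions on $f$, some finite-time law independent of $n$ succeeds if and only if $\int^\infty f(x)\,dx/x<\infty$. For two-phase laws with a tunable transition state, the best exponent of $n$ is found exactly and is less than one. A radial redesign removes these limits without increasing the settling time.

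## 1. Introduction

Zeroing neural networks (ZNNs) solve time-variant equations by prescribing the dynamics of the residual [2]. Power-type activation functions make the residual vanish in finite time [3], and a superlinear term bounds that time independently of the initial state [4]. See [5] for a recent review.

Sun, Li and Wang [1] organize such designs as error recurrence systems (ERSs) and call the resulting models terminal ZNNs (TZNNs). They formulate the approach for general zero finding problems with a unique solution. Their settling-time theorems, for power laws and for power-exponential laws with a transition state $e^*$, are proved for equality-constrained quadratic programming (QP). There every vector is a possible residual, so every error trajectory can be realized.

For nonlinear problems, the prescribed trajectory must stay in the range of the residual map. This is classical for Newton flows, whose residual moves along a ray [6, 7]. Fixed-time flows with a norm-dependent gain appear in [8, 9]. Limits on convergence time under gain budgets are studied in [10]. We know of no earlier determination of when element-wise laws respect the range.

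In this paper, we settle that question for Gaussian constraints, after adding bounds on the variables to the QP of [1]. With $Ax=0$, the linear law handles every $m\le n$. For element-wise terminal laws we prove the following, with probability tending to one.

- Every fixed law that is regular near the origin has a sharp threshold (Theorem 1 and Corollary 1). It is $\sqrt n$ for the signum law and about $2.15\,n^{3/4}$ for the square-root law.
- No fixed finite-time law handles $n/\ln n$ normalized constraints, whereas some fixed-time law handles $n/\ln^{1+\epsilon}n$ (Theorem 2).
- Tuning $e^*$ helps up to an exact exponent (Theorem 3). For power rates $1/2$ and $3/2$, the limit is $n^{21/23+o(1)}$.

These results concern convergence from *all* initial states, as global stability requires. They do not assert failure from typical initial states, and they do not contradict the QP theorems of [1].

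The proofs use a Nagumo-type boundary condition [11] and a uniform estimate for Gaussian sign patterns. Closely related estimates are known in one-bit compressed sensing [12, 13], and we prove the version needed here. The standard net, concentration, Bernstein and Sudakov inequalities are in [14, 15].

## 2. TZNNs as systems with a restricted error range

Consider the time-variant problem

$$
\min_x\ \tfrac12x^TG(t)x+c^T(t)x-\tau\sum_{i=1}^n\ln(1-x_i^2)\quad\text{s.t.}\quad Ax=b. \tag{1}
$$

Here $G$ and $c$ are $C^1$, $G(t)$ is symmetric positive definite, $\tau>0$, $A\in\mathbb R^{m\times n}$ has full row rank, and $b\in A(-1,1)^n$. Let $L$ be the Lagrange function, $z=(x,\lambda)$, and $\mathbf e=(\nabla_xL,\,Ax-b)$. The Jacobian $M=\partial\mathbf e/\partial z$ is a KKT matrix with a positive definite Hessian block, so it is invertible everywhere. The ERS $\dot{\mathbf e}=\mathbf r+\mathbf s+\mathbf w$ is realized by

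$$
M\dot z=-\partial_t\mathbf e+\mathbf r(\mathbf e)+\mathbf s(\mathbf e)+\mathbf w, \tag{2}
$$

with rectifying action $\mathbf r$, compensation $\mathbf s$ and disturbance $\mathbf w$.

Until Section 5, we take $\mathbf w=0$ and $r_i+s_i=-\varphi(e_i)$. A *law* $\varphi$ is an odd function that is continuous and positive on $(0,\infty)$ and has a finite limit $\varphi(0+)$. It acts on vectors entry by entry. Each error component moves monotonically toward zero and stays there once it arrives. Its settling time is

$$
t_s(e_0)=\int_0^{|e_0|}\frac{ds}{\varphi(s)}.
$$

The law is *finite-time* if $t_s$ is finite, and *fixed-time* if $t_s$ is bounded. We call the model *safe* if every solution of (2) exists for all $t\ge0$. For a finite-time law, this is equivalent to global finite-time convergence.

Put $\Omega=A(-1,1)^n-b$, an open convex set containing the origin.

**Lemma 1.** *The model is safe if and only if $\Omega$ is forward invariant under $\dot y=-\varphi(y)$. Moreover:*

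*i) It is safe if $u^T\varphi(y)>0$ for every $y\in\partial\Omega$ and every outer unit normal $u$ at $y$, with any of the values $0,\pm\varphi(0+)$ used at zero entries.*

*ii) If a trajectory starting in $\overline\Omega$ leaves $\overline\Omega$, then $\|\lambda\|\to\infty$ in finite time from a nonempty open set of initial states. This happens if $u^T\varphi(y)<0$ for some pair $(y,u)$ as in i), with $\varphi(0)=0$.*

**Proof.** Let $(v,y)\in\mathbb R^n\times\Omega$. The objective of (1) minus $v^Tx$ has a unique minimizer on $Ax=b+y$, with a unique multiplier. Thus $z\mapsto\mathbf e$ is a bijection onto $\mathbb R^n\times\Omega$, and its inverse is $C^1$ in $(\mathbf e,t)$. A solution of (2) therefore exists exactly as long as $y=Ax-b$ remains in $\Omega$.

At a first contact with $\partial\Omega$, the left derivative of $u^Ty$ is nonnegative. This proves i).

In ii), continuity of the scalar flow gives an open set of interior points whose trajectories reach $\partial\Omega$. Along them $x$ approaches the boundary of the box, so the barrier gradient diverges. Since $\nabla_xL$ stays bounded, $\lambda$ diverges. Finally, $-u^T\varphi(y)$ is the right derivative of $u^Ty$. ∎

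In case ii) we say that the model *escapes*. The flow commutes with coordinate projections. Hence safety persists when constraints are deleted, and escape persists when they are added. We call this *monotonicity in $m$*.

The barrier is not essential. The gradient of $\frac1n\sum_i\ln\cosh(a_i^Tx-h_i(t))-b^Tx$, with $h\in C^1$, is a diffeomorphism of $\mathbb R^m$ onto the same set $\Omega$, where $A=\frac1n[a_1,\dots,a_n]$. Our results thus also apply to this unconstrained regression problem, with $\|x\|\to\infty$ as the mode of escape.

Every nonlinear law escapes on some instance. Indeed, choose $y\in\mathbb R^2$ not parallel to $\varphi(y)$, and $u$ with $u^Ty>0>u^T\varphi(y)$. Then take for $\Omega$ a centered rectangle having $y$ on an edge with normal $u$. To study typical instances, we assume in the rest of this section and in Sections 3 and 4 that

$$
A=\tfrac1n[a_1,\dots,a_n],\qquad a_i\sim N(0,I_m)\ \text{independent}. \tag{3}
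$$

The factor $1/n$ keeps the constraint residual of order one. It is immaterial for single power laws and in Theorem 3.

Write $\delta=m/n$ and $R=\sqrt{2/\pi}$. The letter $C$ denotes constants independent of $m$ and $n$, and "w.h.p." means with probability tending to one. The points of $A[-1,1]^n$ with outer unit normal $u$ are

$$
\frac1n\sum_ia_i\,\mathrm{sgn}(a_i^Tu)=:Ru+\xi(u),
$$

where any value in $[-1,1]$ may be used when $a_i^Tu=0$. Statements about $\xi(u)$ refer to all such choices. For fixed $u$, $\mathbb E\,\xi(u)=0$.

**Lemma 2.** *Let $2\le m\le d\le n/4$ be integers. With probability at least $1-C\exp(-d)$, all unit vectors with $\|u-u'\|\le\eta\le2$ satisfy*

$$
\|\xi(u)-\xi(u')\|\le C\sqrt{\frac{d}{n}\,\eta\ln\frac8\eta}+C\,\frac dn\ln^2\frac nd,\qquad \|\xi(u)\|\le C\sqrt{\frac dn}. \tag{4}
$$

**Proof.** For $1\le j\le J=\lceil2\log_2(n/d)\rceil$, take a $2^{-j}$-net $\mathcal N_j$ of the sphere with at most $\exp(2jd)$ points. For unit $v,v',w$ with $\|v-v'\|\le6\cdot2^{-j}$, set

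$$
X=a_1^Tw\,\big(\mathrm{sgn}\,a_1^Tv-\mathrm{sgn}\,a_1^Tv'\big).
$$

The signs differ with probability $\angle(v,v')/\pi$. This event depends only on the direction of the projection of $a_1$ on a plane containing $v,v'$. That direction is independent of the length of the projection and of the orthogonal part. Hence $\mathbb E|X|^k\le k!\,C^k2^{-j}$.

By Bernstein's inequality, the average of $n$ copies of $X$ is within $C(\sqrt{2^{-j}t/n}+t/n)$ of its mean, except with probability $2\exp(-t)$. Take $t=7jd$ and a union bound over $j$, $w\in\mathcal N_1$, $v\in\mathcal N_j$ and $v'\in\mathcal N_j\cup\mathcal N_{j-1}$, where $\mathcal N_0=\emptyset$. All such pairs at distance at most $6\cdot 2^{-j}$ then satisfy

$$
\|\xi(v)-\xi(v')\|\le C\big(\sqrt{2^{-j}jd/n}+jd/n\big). \tag{5}
$$

Except with probability $C\exp(-d)$, Chernoff's inequality, Gaussian concentration and union bounds also give three facts:

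- for each $v\in\mathcal N_J$, at most $8Jd$ indices satisfy $|a_i^Tv|\le d/n$;
- $\|[a_1,\dots,a_n]\|\le3\sqrt n$;
- every signed sum of at most $d$ of the $a_i$ has norm at most $Cd\sqrt{\ln(n/d)}$.

Let $v\in\mathcal N_J$ be nearest to $u$, so that $\|u-v\|\le(d/n)^2$. The $i$th signs for $u$ and $v$ can differ only if $|a_i^Tv|\le|a_i^T(u-v)|$. By the first two facts, this happens for at most $8Jd+9d$ indices. Splitting them into groups of size at most $d$ and using the third fact gives $\|\xi(u)-\xi(v)\|\le CJ^2d/n$.

Now let $j_0\le J$ be the largest index with $\eta\le4\cdot2^{-j_0}$. Join $u$ to $u'$ through their nearest net points at levels $J,\dots,j_0$. Summing (5) proves the first estimate. The second follows by taking $u'=-u$. ∎

The next lemma provides two ways to certify escape.

**Lemma 3.** *Let $b=0$, $m\to\infty$ and $\delta\to0$. Let $k=k(n)$ satisfy $1\le k\le m/2$ and $k\ln n=o(n)$. W.h.p., the following hold for every law.*

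*i) Let $y(0)=Ru+\xi(u)$ and $D=y(0)-y(t)$ for some $t>0$. The model escapes if, for some unit $w\perp u$ and some $\sigma\in[\delta^{4/5},1]$, we have $w^TD\ge\sigma$ and $u^TD<\sigma^2/4$.*

*ii) The model escapes if*

$$
t_n\sqrt k\sup_{0<s\le k^{-1/2}}\varphi(s)<\frac{\delta}{200},\qquad t_n:=\int_{1/\sqrt n}^{3/\sqrt n}\frac{ds}{\varphi(s)}. \tag{6}
$$

**Proof.** i) Let $y'$ maximize $(u-\sigma w/2)^Ty$ over $\overline\Omega$. By (4) with $d=m$,

$$
\|y'-y(0)\|\le R\sigma/2+o(\sigma)\le\sigma/2 .
$$

Also $u^T(y'-y(0))\le0$. Therefore

$$
(u-\sigma w/2)^T(y'-y(t))\le\sigma^2/4+u^TD-\sigma^2/2<0,
$$

so $y(t)\notin\overline\Omega$.

ii) Let $u$ have its first $k$ entries equal to $k^{-1/2}$ and the others zero. The first $k$ entries of $y(0)$ are sub-Gaussian averages with mean $Rk^{-1/2}$, so w.h.p. they lie in $(0,k^{-1/2})$. At time $t_n$, the left side of (6) thus bounds $u^TD$.

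The other entries are independent $N(0,1/n)$ variables. W.h.p. at least $m/50$ of them have modulus in $[2/\sqrt n,3/\sqrt n]$. Each of these moves by at least $1/\sqrt n$ in time $t_n$. Apply i) with $\sigma^2=\delta/50$. ∎

## 3. Limits of ERS design using power laws

Call a law *regular* if, on some interval $(0,s_0]$, $\varphi$ is nondecreasing and $\varphi(s)/s$ is nonincreasing, with $\varphi(s)/s\to\infty$ as $s\to0$. All laws in Table 1 of [1] are regular. They remain so when its signum or smoothed signum compensation, with constant amplitude, is added.

For a regular law and $g\sim N(0,1)$, define

$$
H(s)=|s|\sup_{0<\vartheta<1}(1-\vartheta)\,\varphi\big(\min\{\vartheta|s|,s_0\}\big),\qquad
\Lambda=\sum_{j=1}^m\mathbb E\,H\Big(\frac g{\sqrt n}-b_j\Big),
$$

$$
\mu=\inf\big\{y^T\varphi(y):\ k\ge1,\ y\in\mathbb R^k,\ \|y\|=R\big\}.
$$

We have $\mu>0$. If $\varphi(s)/s$ is nonincreasing on $(0,R]$, then $\mu=R\varphi(R)$.

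**Theorem 1.** *Fix a regular law. Under (3), let $m\to\infty$ and $m/n\to0$, and let $b$ be deterministic with $\|b\|\to0$.*

*i) If $\limsup\Lambda<\mu$, the model is safe w.h.p.*

*ii) If $\liminf\Lambda>\mu$, the model escapes w.h.p.*

**Proof.** We work on the event (4) with $d=m$, on which (1) is feasible for large $n$.

*Preliminary estimates.* The function $H$ is even, and it is convex because $H(s)=\sup_{y>0}(|s|-y)_+\varphi(\min\{y,s_0\})$. For $s>0$, $H(s)/s$ is nondecreasing and $H(s)/s^2$ is nonincreasing. For $|s|\le s_0$ and all $y$,

$$
\tfrac14s\varphi(s)\le H(s)\le s\varphi(s),\qquad (y-s)\varphi(y)\ge-H(s). \tag{7}
$$

The last inequality also holds for the one-sided values of $\varphi$ at zero.

Since $\sqrt H$ is subadditive, $N(v)=(\sum_jH(v_j))^{1/2}$ satisfies the triangle inequality. Put $H_1=H(n^{-1/2})$. Convexity and symmetry give $N(b)^2\le\Lambda$ and $mH_1\le4\Lambda$. Using $H(s)\le(1+ns^2/K^2)H(K/\sqrt n)$, we obtain

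$$
\|v\|\le K\sqrt\delta\quad\Longrightarrow\quad N(v)^2\le8\max\{K,K^2\}\,\Lambda. \tag{8}
$$

We next show that, for each deterministic unit $u$, each fixed $\epsilon>0$ and large $n$,

$$
\mathbb P\big(|N(\xi(u)-b)^2-\Lambda|>\epsilon\Lambda\big)\le\exp(-\sqrt m/C_\epsilon). \tag{9}
$$

The component of $\xi(u)$ orthogonal to $u$ is Gaussian with covariance $(I-uu^T)/n$. We can therefore write $\sqrt n\,\xi(u)=(g_1,\dots,g_m)+Xu$, with independent standard normal $g_j$ and sub-Gaussian $X$. By (8), the term $Xu$ is negligible when $|X|\le m^{1/4}$. Furthermore,

$$
\Big|\sqrt{H(g_j/\sqrt n-b_j)}-\sqrt{H(b_j)}\Big|\le(1+|g_j|)\sqrt{H_1}.
$$

Hence the independent variables $H(g_j/\sqrt n-b_j)$, once centered, have sub-exponential norms $K_j$ with $K_j^2\le CH_1(H(b_j)+H_1)$. Thus $\sum_jK_j^2\le C\Lambda^2/m$, and Bernstein's inequality gives (9).

*Part i).* Fix a small $\epsilon>0$. Suppose that $y\in\partial\Omega$ has a normal $u$ with $u^T\varphi(y)\le0$. Write $y=Ru+\zeta$, where $\zeta=\xi(u)-b$. Then $\|\zeta\|=o(1)$, and $N(\zeta)^2\le C\mu$ by (8). Let $S=\{j:|\zeta_j|<\epsilon|y_j|\}$. Since $\sum_j(y_j-\zeta_j)\varphi(y_j)\le0$, (7) yields

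$$
(1-\epsilon)\sum_{j\in S}y_j\varphi(y_j)\le N(\zeta)^2. \tag{10}
$$

Outside $S$, the vector $y$ has norm at most $\|\zeta\|/\epsilon$, so $\|y_S\|=R+o(1)$. Regularity and continuity give $\varphi(\vartheta s)/\varphi(s)\to1$ as $\vartheta\to1$, uniformly on $(0,1]$. The sum in (10) is therefore at least $\mu-o(1)$.

Inequality (10) also forces $u$ to be nearly sparse. For $s_1\le s_0$, the entries of $y_S$ of modulus at most $s_1$ have total squared norm at most $C\mu s_1/\varphi(s_1)$, which tends to zero with $s_1$. At most $s_1^{-2}$ entries are larger. So, for any fixed $\eta>0$, $u$ lies within $\eta$ of a member $u'$ of a deterministic set of at most $m^{C_\eta}$ sparse unit vectors.

Apply (9) to that whole set, and bound $N(\xi(u)-\xi(u'))$ by (4) and (8). For small $\eta$, we get w.h.p. that $N(\zeta)\le(1+\epsilon)\sqrt\Lambda$ for every such pair $(y,u)$. Then (10) gives $(1-\epsilon)(\mu-o(1))\le(1+\epsilon)^2\Lambda$, which is false for small $\epsilon$. Lemma 1 i) applies.

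*Part ii).* Choose a fixed unit vector $u^0$, with support $\{1,\dots,k\}$, such that $R(u^0)^T\varphi(Ru^0)<\mu+\epsilon$. Put $\zeta=\xi(u^0)-b$. For $j>k$, choose $\vartheta_j\in(0,1)$ with

$$
(1-\vartheta_j)\zeta_j\varphi(\vartheta_j\zeta_j)\ge(1-\epsilon)H(\zeta_j),
$$

and set $Ru_j=-(1-\epsilon)(1-\vartheta_j)\zeta_j$. Complete $u$ to a unit vector by a positive multiple of $u^0$.

Then $\|u-u^0\|=o(1)$. By (4) and (8), $\Delta=\xi(u)-\xi(u^0)$ satisfies $\|\Delta\|=o(\sqrt\delta)$ and $N(\Delta)^2=o(\Lambda)$. The boundary point $y=Ru+\zeta+\Delta$ has

$$
y_j=\big((1-\epsilon)\vartheta_j+\epsilon\big)\zeta_j+\Delta_j,\qquad j>k.
$$

If $|\Delta_j|\le\epsilon|\zeta_j|$, regularity gives $Ru_j\varphi(y_j)\le-(1-\epsilon)^3H(\zeta_j)$. Otherwise, regularity and (7) give $|Ru_j\varphi(y_j)|+H(\zeta_j)\le C\epsilon^{-2}H(\Delta_j)$. The first $k$ entries of $y$ tend to those of $Ru^0$. Summing and using (9), w.h.p.

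$$
R\,u^T\varphi(y)\le\mu+\epsilon+o(1)-\big((1-\epsilon)^4-o(1)\big)\Lambda.
$$

This is negative for small $\epsilon$, and Lemma 1 ii) applies. ∎

The threshold is a balance between two effects. A few large error components pull the state inward with strength $\mu$. The many small components, which a terminal law treats with very high gain, push it outward with strength $\Lambda$.

**Corollary 1.** *Fix a regular law and $\epsilon\in(0,1)$. Assume (3), $b=0$ and $1\le m\le n$. Put*

$$
m^*(n)=\frac{\mu}{\mathbb E\,H(g/\sqrt n)}\asymp\frac{\sqrt n}{\varphi(n^{-1/2})}. \tag{11}
$$

*W.h.p., the model is safe if $m\le(1-\epsilon)m^*$ and escapes if $m\ge(1+\epsilon)m^*$. For $\varphi(s)=\kappa|s|^\gamma\mathrm{sgn}(s)$ with $0\le\gamma<1$, and with $0^0=1$,*

$$
m^*(n)\sim\frac{(1+\gamma)^{1+\gamma}}{\gamma^\gamma\,\pi^{\gamma/2}\,\Gamma(1+\gamma/2)}\;n^{(1+\gamma)/2}. \tag{12}
$$

**Proof.** The expectation lies between $H_1/4$ and $2H_1$, so (7) gives the order in (11). In particular, $m^*\to\infty$ and $m^*/n\to0$. Apply Theorem 1 at the integers nearest to $(1\pm\epsilon/2)m^*$ and use monotonicity in $m$.

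For the power law, $\mu=\kappa R^{1+\gamma}$, and $H(s)=\kappa\gamma^\gamma(1+\gamma)^{-1-\gamma}|s|^{1+\gamma}$ near zero. Since $\mathbb E|g|^{1+\gamma}=2^{(1+\gamma)/2}\Gamma(1+\gamma/2)/\sqrt\pi$, (12) follows. ∎

The gain $\kappa$ does not appear in (12). By (11), adding a fixed linear or superlinear term changes only the constant. Adding signum compensation lowers the threshold to order $\sqrt n$.

By convexity, $b=0$ minimizes $\Lambda$, so it is the most favorable case of Theorem 1. If the entries of $b$ are equal and $\|b\|\to0$ slowly enough, then $\Lambda\to\infty$, however large $n$ is relative to $m$.

## 4. Limits of ERS design using power-exponential laws

A state-dependent exponent allows laws of essentially arbitrary shape. The next theorem determines what this freedom can achieve. Its necessity part requires no regularity of the law.

**Theorem 2.** *Let $f:[1,\infty)\to(0,1]$ be nonincreasing, with $\sqrt x\,f(x)$ nondecreasing. Assume (3), $b=0$ and $m=\lceil nf(n)\rceil$. There is a finite-time law, independent of $n$, for which the model is safe w.h.p. if and only if*

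$$
\int_1^\infty\frac{f(x)}x\,dx<\infty. \tag{13}
$$

*When (13) holds, the law can be chosen fixed-time.*

**Proof.** Let $\varphi$ be finite-time and safe w.h.p. Then $t_n\to0$ in (6). By Lemma 3 ii) with $k=1$, the model with

$$
\bar m=\Big\lceil200\,n\,t_n\sup_{(0,1]}\varphi+\sqrt n\Big\rceil
$$

constraints escapes w.h.p. Monotonicity in $m$ gives $nf(n)<\bar m$ for all large $n$. For each $s$, the sum of $1/n$ over $1\le s\sqrt n\le3$ is bounded by an absolute constant. Hence $\sum_nt_n/n\le C\,t_s(3)<\infty$, and (13) follows.

Conversely, assume (13). Choose $0<\epsilon_k\le2^{-k}$ with $\int_1^\infty\min\{f,\epsilon_k\}\,dx/x\le2^{-k}$, and set $F=\sum_k\min\{f,\epsilon_k\}$. Then $F$ has both monotonicity properties of $f$, and so is continuous. It also satisfies (13), $F\to0$ and $F/f\to\infty$. Define

$$
\varphi(s)=s/F(s^{-2})\quad(0<s\le1),\qquad \varphi(s)=s^2/F(1)\quad(s\ge1).
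$$

This law is regular, and its settling time is at most $\frac12\int_1^\infty F(x)\,dx/x+F(1)$. By (11), $m^*(n)\asymp nF(n)$, so $m/m^*\to0$ and Corollary 1 applies. ∎

Thus no element-wise finite-time law, held fixed as the problem grows, can handle a constant number of constraints per variable.

We now allow the transition state to depend on $n$. Let $\varphi(s)=\bar\varphi(s/e^*)$, where $\bar\varphi$ is a fixed law satisfying

$$
\bar\varphi(s)\asymp\max\{s^{\gamma_1},s^{\gamma_2}\}\quad(s>0),\qquad 0\le\gamma_1<1<\gamma_2. \tag{14}
$$

This covers the double-power, two-phase, interpolated-exponent and fractional-exponent actions of [1], with or without the linear term. Changing $e^*$ has the same effect on safety as rescaling $A$.

**Theorem 3.** *Assume (3), (14), $b=0$ and $1\le m\le n$. Define $\theta\in(0,\frac12)$ by*

$$
\frac1\theta=\frac2{1-\gamma_1}+\frac{\min\{\frac32(1+\gamma_2),\ 2+\gamma_1+\gamma_2\}}{\gamma_2-1},
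$$

*and fix $\epsilon>0$.*

*i) If $m\le n^{1-\theta-\epsilon}$, a deterministic choice of $e^*=e^*(n)$ makes the model safe w.h.p.*

*ii) If $m\ge n^{1-\theta+\epsilon}$, then w.h.p. the model escapes for every $e^*>0$.*

**Proof.** By monotonicity in $m$, we may assume that $\epsilon$ is small and $\delta\sim n^{-\theta\mp\epsilon}$ in the two parts. We write $\lesssim$ for inequality up to a factor $C\ln^Cn$. Put

$$
\alpha=1-\gamma_1,\quad\beta=\gamma_2-1,\quad p_i=1+\gamma_i,\quad\nu=\min\{3p_2/4,\ (p_1+p_2)/2\},
$$

$$
\bar e=n^{-1/2}\delta^{-1/\alpha},\qquad P=\bar e^{-\beta}\delta^\nu=(n^\theta\delta)^{\beta/(2\theta)}.
$$

Thus $P$ is polynomially small in i) and polynomially large in ii). We have $\bar e^{\,\alpha}=n^{p_1/2}/m$, and $\bar e$ is polynomially small because $\theta<\alpha/2$. The exponent $\nu$ arises from

$$
\max_{\sqrt\delta\le\eta\le1}(\eta\delta)^{p_2/2}\big(\sqrt\delta/\eta\big)^{p_1}=\delta^\nu, \tag{15}
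$$

where the maximum is attained at an endpoint.

For $\ell\in\{\ln n,\,1/\ln n\}$, define

$$
\psi(s)=\max\{(\ell\bar e)^{\alpha}|s|^{p_1},\ (\ell\bar e)^{-\beta}|s|^{p_2}\},\qquad\Psi(v)=\sum_j\psi(v_j).
$$

Since $\psi(s)\ge s^2$, every unit vector has $\Psi(u)\ge1$.

*A uniform estimate.* We claim that w.h.p., for all unit $u$,

$$
\Psi(\xi(u))\le\big[C\ell^\alpha+C(P+\delta)\ln^Cn\big]\,\Psi(u). \tag{16}
$$

Hölder's inequality and (4) bound the first branch of $\psi$:

$$
(\ell\bar e)^\alpha\|\xi(u)\|_{p_1}^{p_1}\le C(\ell\bar e)^\alpha mn^{-p_1/2}=C\ell^\alpha.
$$

For the second branch, apply Lemma 2 to every set $J$ of at least two rows of $A$, with $d=\lceil3|J|\ln n\rceil$. By a union bound, w.h.p. all $J$ and all unit $v,v'$ supported in $J$ satisfy

$$
\|(\xi(v)-\xi(v'))_J\|\lesssim\sqrt{\|v-v'\|\,|J|/n}+\delta,\qquad\|\xi(v)_J\|\lesssim\sqrt{|J|/n}. \tag{17}
$$

Let $u^{(k)}$ be the normalized restriction of $u$ to its $k$ largest entries in modulus. Stechkin's inequality [15] gives $\|u-u^{(k)}\|\le2\eta_k$, where $\eta_k=\min\{1,k^{1/2-1/p_1}\|u\|_{p_1}\}$. Note that $k\eta_k\le m\eta_m$ for $k\le m$.

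For a set $I$ of $i$ indices, telescope over $k=1,2,4,\dots$, using (17) with $J=I\cup\operatorname{supp}u^{(2k)}$, enlarged to two elements if necessary. This yields

$$
\|\xi(u)_I\|\lesssim\sqrt{i/n}+\sqrt{\eta_m\delta}+\delta.
$$

Put $\eta=\min\{1,\Psi(u)^{1/p_1}\sqrt\delta\}\in[\sqrt\delta,1]$. From $(\ell\bar e)^\alpha\|u\|_{p_1}^{p_1}\le\Psi(u)$ we get $\eta_m\lesssim\eta$. The $i$th largest modulus among the entries of $\xi(u)$ is therefore $\lesssim n^{-1/2}+\sqrt{\eta\delta/i}$. Since $p_2>2$,

$$
\bar e^{-\beta}\|\xi(u)\|_{p_2}^{p_2}\lesssim\bar e^{-\beta}mn^{-p_2/2}+\bar e^{-\beta}(\eta\delta)^{p_2/2}\le\delta+P\,\Psi(u).
$$

The last step uses (15) and $\Psi(u)\ge(\eta/\sqrt\delta)^{p_1}$. This proves (16).

*Part i).* Take $\ell=1/\ln n$ and $e^*=\ell\bar e$. Multiplying $\varphi$ by a constant only rescales time, so we may assume $s\varphi(s)\asymp\psi(s)$. Let $y=Ru+\xi(u)$. If $|\xi_j|<R|u_j|/2$, then $u_j\varphi(y_j)\ge\psi(u_j)/C$. Otherwise, both $|u_j\varphi(y_j)|$ and $\psi(u_j)$ are at most $C\psi(\xi_j)$. Hence

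$$
u^T\varphi(y)\ge\Psi(u)/C-C\,\Psi(\xi(u))>0
$$

by (16), and Lemma 1 i) applies.

*Part ii).* Take $\ell=\ln n$, $e_+=\ell\bar e$ and $k=\lceil e_+^{-2}\rceil$, so that $k=o(m)$. If $e^*\ge e_+$, the left side of (6) is at most $C(k/n)^{\alpha/2}\le C\delta\ell^{-\alpha}$. Lemma 3 ii) then gives escape.

For $e^*\le e_+$, we construct a boundary point with one unusually large entry. Let $\eta\in\{\sqrt\delta,1\}$ attain (15), and put $m'=m-k-1$. By the Gilbert–Varshamov bound, there are at least $\exp(m'/8)$ words $\omega\in\{\pm1\}^{m'}$ at pairwise Hamming distance at least $m'/4$. The unit vectors

$$
u_\omega=\Big(\sqrt{(1-\eta^2)/k}\;\mathbf 1_k,\ \ \eta\,\omega/\sqrt{m'},\ \ 0\Big)
$$

have pairwise distances in $[\eta,2\eta]$. Since $\eta n/m\to\infty$, Chernoff's inequality shows that w.h.p. their sign patterns $(\mathrm{sgn}\,a_i^Tu_\omega)_i$ differ pairwise in between $\eta n/4$ and $2\eta n$ places.

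These patterns are independent of the last row of $A$. Conditionally on them, the last entries $X_\omega$ of $\xi(u_\omega)$ form a centered Gaussian family with increment variances in $[\eta/n,8\eta/n]$. Fix one word $\omega_0$. Sudakov's inequality gives $\mathbb E\max_\omega(X_\omega-X_{\omega_0})\ge\sqrt{\eta\delta}/C$, and Gaussian concentration gives fluctuations of order $\sqrt{\eta/n}$. So w.h.p. some $u=u_\omega$ has $|X_\omega|\ge2\sigma$, where $\sigma=\sqrt{\eta\delta}/C\ge\delta^{4/5}$. All entries of $u$ have modulus at most $e_+$, whence

$$
\Psi(u)\lesssim(\eta/\sqrt\delta)^{p_1}\le C\sigma^{p_2}\delta^{-\nu}. \tag{18}
$$

Because $e^*\le e_+$, we can rescale time so that

$$
e_+^{-\beta}|s|^{p_2}/C\le s\varphi(s)\le C\psi(s),
$$

with $C$ independent of $e^*$. Start from $y=Ru+\xi(u)$. Its last entry moves a distance $\sigma$ in a time $t\le C(e_+/\sigma)^\beta$.

For $K\ge1$, distinguishing the cases $|y_j|\le K|u_j|$ and $|y_j|>K|u_j|$ gives

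$$
|u_j|\,\psi(y_j)/|y_j|\le K^{\gamma_2}\psi(u_j)+\psi(y_j)/K.
$$

By (16), $\Psi(y)\lesssim P\,\Psi(u)$. Choose $K=P^{1/p_2}$. Since $\psi(s)/s$ is nondecreasing for $s>0$, the displacement $D$ at time $t$ satisfies

$$
u^TD\lesssim(\bar e/\sigma)^\beta P^{1-1/p_2}\,\Psi(u)\lesssim\sigma^2P^{-1/p_2},
$$

by (18). This is $o(\sigma^2)$. Lemma 3 i), with $w$ along the last coordinate, gives escape. None of the random events used depends on $e^*$. ∎

For $\gamma_1=1/2$ and $\gamma_2=3/2$, a fixed transition state handles order $n^{3/4}$ constraints. Choosing $e^*$ near $n^{-15/46}$ raises this to $n^{21/23+o(1)}$. No choice achieves a larger exponent, even one made after seeing $A$.

## 5. ERS redesign: radial rectification and disturbance rejection

The limits above arise because an element-wise law bends the error path. The norm-dependent gain used in [8] keeps it straight, and it can be combined with compensation. Choose $\varsigma>0$ with $[-\varsigma,\varsigma]^m\subset\Omega$, and set

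$$
\mathbf r(\mathbf e)=-\varphi(\|\mathbf e\|_\infty)\frac{\mathbf e}{\|\mathbf e\|_\infty},\qquad
\mathbf s(\mathbf e)=-\frac{\varpi\,\mathbf e}{\min\{\|\mathbf e\|_\infty,\varsigma\}}, \tag{19}
$$

with solutions understood in the Filippov sense at $\mathbf e=0$.

**Theorem 4.** *Consider any instance of (1), any finite-time law, and any measurable disturbance with $\|\mathbf w\|_\infty\le\varpi$. Every solution of (2) with (19) exists for all $t\ge0$, and $\mathbf e(t)=0$ for $t\ge t_s(\|\mathbf e(0)\|_\infty)$.*

**Proof.** While $\mathbf e\ne0$, we have $\dot{\mathbf e}=-k(t)\mathbf e+\mathbf w$, with $k\ge\varpi/\varsigma$ and $k\|\mathbf e\|_\infty\ge\varphi(\|\mathbf e\|_\infty)+\varpi$. Every finite, convex, positively homogeneous function $V$ then satisfies $\dot V\le-kV+V(\mathbf w)$ almost everywhere.

For the gauge of $\mathbb R^n\times\Omega$, this gives $\dot V\le(\varpi/\varsigma)(1-V)$. Hence $V<1$ persists and the solution exists for all time. For $V=\|\mathbf e\|_\infty$, it gives $\dot V\le-\varphi(V)$, which proves the settling bound. ∎

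This bound equals the nominal settling time of the element-wise design. The price is one signal, $\|\mathbf e\|_\infty$, shared among the neurons.

## 6. Conclusion

Once the variables are bounded, a globally fixed-time stable error equation need not give a globally convergent network. For time-invariant Gaussian constraints, we found the sharp threshold for each regular element-wise law, an integral test covering all fixed finite-time laws, and the optimal exponent attainable by tuning the transition state. Radial rectification avoids all three limits. Time-variant constraints, and laws that differ between neurons, are not treated here.
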